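\documentclass[pra,twocolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cp}{C_{\rm par}}
\newcommand{\Cs}{C_{\rm seq}}
\newcommand{\Cm}{C_{\rm mp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\begin{document}

\title{Exact Parallel Reading Capacity of Optical Memories\\ with Amplitude and Phase Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum reading capacity of an optical memory is the largest amount of information per cell that can be retrieved with $n$ mean photons per cell. We determine it at every energy for cells that store an arbitrary phase and a reflectivity from any prescribed compact set, when the memory is probed in parallel by an arbitrary multipartite transmitter. The answer is a single-letter optimization over classical random variables, and entanglement between cells gives no advantage. For uniform phase encoding at fixed reflectivity, the formula also holds for adaptive readers that visit each cell once. Throughout, the number of probing modes is unrestricted and the thermal noise is independent of the stored symbol. Under these assumptions we prove that noise is exactly equivalent to additional loss, even for readers that revisit cells. For the unrestricted passive cell without noise, the parallel capacity exceeds that of a lossless bosonic channel at every $n>0$ and grows as $\ln n+\ln\ln n$. Finally, for any compact set of reflection amplitudes and readers that may revisit cells, the capacity is $\nu\ln(1/\nu)+O(\nu)$ whenever $\nu=cn\leq1$. Here $c$ is an explicit contrast parameter and the remainder is uniform over all memories.
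\end{abstract}

\maketitle

\section{Introduction}

A digital optical memory can be described as an array of bosonic channels, which a reader has to identify with a limited amount of light~\cite{Pirs}. Pirandola, Lupo, Giovannetti, Mancini and Braunstein~\cite{QRC} turned this description into a coding problem and introduced the quantum reading capacity. For binary cells they computed the best rate of classical transmitters and showed that nonclassical ones exceed it. They left two difficulties open. First, the optimization over the state and the number of modes of the transmitter was not carried out. Second, transmitters entangled across cells were excluded from the definition. This restriction is not harmless in general, since the reading of qubit channels is superadditive~\cite{LP}.

Guha and Shapiro~\cite{GS} asked for the ultimate capacity when the cells may modulate both amplitude and phase. For lossless cells, probed by one mode each and without reference systems, the answer is~\cite{GS,WGTL}
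\begin{equation}
g(n)=(n+1)\ln(n+1)-n\ln n~.
\end{equation}
For lossy cells with thermal noise, Ref.~\cite{Noise} evaluated the rates of particular transmitters. Das and Wilde~\cite{DW} allowed reference systems and adaptive operations. They solved several environment-parametrized memories, and obtained the upper bound $2g(n)$ for beam-splitter cells. Computable bounds for finite-dimensional cells appeared recently~\cite{SHW}. To our knowledge, the energy-constrained capacity of a lossy memory with amplitude and phase encoding has remained unknown.

Here we compute it for the general parallel readout of Ref.~\cite{QRC}. Let $\kappa$ be the reflectivity of a cell, $N$ the number of photons sent to it, and $L$ the number it absorbs. Up to time sharing, the capacity is the supremum of
\begin{equation}
I(\kappa;L|N)+H(N|L,\kappa)
\end{equation}
over independent $\kappa$ and $N$ with $\E N\leq n$. The first term is the information obtained by counting absorbed photons. The second is the photon-number uncertainty that survives the absorption, and this is what carries the phase. A background of $b$ thermal photons per mode only replaces $\kappa$ by $\kappa/(1+b)$. For cells without phase symmetry we do not obtain an exact formula at all energies. We do determine their capacity for weak signals, for the most general reader.

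Several ingredients come from earlier work. Our transmitters are the number-diagonal signal states of Nair and Yen~\cite{NY}. Bounding the information gained in one step of a protocol is a standard method~\cite{BHLS,DW}, as is measuring phase information by the relative entropy of asymmetry~\cite{Asym}. Nair and Gu~\cite{NG} used the substitution $\kappa\rightarrow\kappa/(1+b)$ to derive limits on sensing. Our proof that it loses nothing builds on Lloyd's broadband single-photon probe~\cite{Lloyd}, and on receivers that convert signal-idler correlations into the amplitude of one mode~\cite{SFG}. The weak-signal converse follows the scheme of the quantum adversary method~\cite{Adv}. The matching strategy uses a cavity, whose benefits for estimation with laser light are well known~\cite{Cav}.

The paper proceeds as follows. Sec.~\ref{model} defines the memories and the readers. Sec.~\ref{noise} eliminates thermal noise, and Sec.~\ref{exact} proves the capacity formula. In Sec.~\ref{best} we evaluate it for the best passive cell and compare it with classical light. Sec.~\ref{weak} treats arbitrary cells, and Sec.~\ref{concl} concludes. Two longer calculations are in the Appendix.

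\section{Model of memory: cells and readers\label{model}}

A cell is specified by a compact set $\T$ of complex amplitudes $|t|\leq1$ and by a noise level $b\geq0$. When it stores $t$, it applies the same channel $\phi_t$ independently to every mode that hits it. This channel maps the coherent state $|\alpha\rangle$ to a thermal state with $b$ mean photons, displaced by $t\alpha$. For $b=0$ it is the pure-loss channel of reflectivity $|t|^2$, followed by a phase shift. As in Ref.~\cite{Noise}, $b$ does not depend on $t$. Otherwise vacuum probes would give information for free.

Alice stores a uniformly distributed message $W$ in $m$ cells, using a codeword $(t_1(w),\ldots,t_m(w))\in\T^m$ for each value $w$. Bob reads the memory by a finite, prearranged sequence of visits. In a visit he sends any finite number of signal modes to one cell, and keeps an arbitrary reference system. He ends with a collective measurement. We distinguish three readers.

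A \emph{parallel} reader prepares all signals and references at the start, in an arbitrary joint state. This is the general multi-cell readout of Ref.~\cite{QRC}. A \emph{sequential} reader visits each cell once, and applies arbitrary quantum operations between visits, as in Ref.~\cite{DW}. A \emph{multipass} reader may also return to cells already visited.

The mean number of photons sent to the memory, summed over all visits and averaged over messages, must not exceed $mn$, where $n>0$. A photon that is used twice is counted twice. The supremum of the rates achievable with vanishing error as $m\rightarrow\infty$ defines the capacities
\begin{equation}
\Cp(n)\leq\Cs(n)\leq\Cm(n)~.
\end{equation}
We measure information in nats per cell. We write $H$, $S$ and $D$ for the Shannon, von Neumann and relative entropies, and $h$ for the binary entropy.

Two standard facts are used throughout. By the Holevo and Fano inequalities, a converse only requires a bound on the mutual information between $W$ and Bob's final system. By the Holevo-Schumacher-Westmoreland (HSW) theorem~\cite{HSW}, a finite ensemble $\{p_x,\rho_x\}$ of single-cell outputs achieves every rate below $\chi=S(\sum_xp_x\rho_x)-\sum_xp_xS(\rho_x)$, with codewords whose letter frequencies tend to $p$.

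\section{Thermal noise: reduction to pure loss\label{noise}}

Set $G=1+b$ and $t'=t/\sqrt{G}$. The channel $\phi_t$ is the pure-loss channel of amplitude $t'$, followed by a quantum-limited amplifier of gain $G$~\cite{CGH}. We show that Bob can undo the amplifier without spending energy.

\begin{lemma}
\label{sim}There are an encoder and a decoder, independent of $t$, that turn $K$ parallel uses of $\phi_t$ and a noiseless reference into a channel on $\mathrm{span}\{|0\rangle,|1\rangle\}$. This channel is within $O(K^{-1/2})$, in diamond norm, of the pure-loss channel of amplitude $t'$. The encoder conserves the number of signal photons.
\end{lemma}

\noindent\textbf{Proof.} The reference $R$ has basis $|0\rangle,\ldots,|K\rangle$. The encoder maps $|0\rangle$ to $|0\rangle_R|\mathrm{vac}\rangle$, and $|1\rangle$ to $K^{-1/2}\sum_{j=1}^K|j\rangle_R\,a_j^\dagger|\mathrm{vac}\rangle$.

Dilate the losses with modes $e_j$, and the amplifiers with idlers. The vacuum becomes a state $|\Omega\rangle$ made of $K$ two-mode squeezed vacua, with the modes $e_j$ empty. One photon entering amplifier $j$ produces $G^{-1/2}a_j^\dagger|\Omega\rangle$. Thus $|0\rangle\mapsto|0\rangle_R|\Omega\rangle$ and $|1\rangle\mapsto t'|\sigma\rangle+\sqrt{1-|t'|^2}\,|\lambda\rangle$, where
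\begin{equation}
|\sigma\rangle=\sum_j\frac{|j\rangle_R\,a_j^\dagger|\Omega\rangle}{\sqrt{KG}}~,\quad
|\lambda\rangle=\sum_j\frac{|j\rangle_R\,e_j^\dagger|\Omega\rangle}{\sqrt{K}}~.
\end{equation}

Let $\hat N$ count the photons in the $K$ returned modes. Since $\sum_ja_ja_j^\dagger=\hat N+K$, the operator
\begin{equation}
U=\sum_j|j\rangle_R\otimes a_j^\dagger(\hat N+K)^{-1/2}
\end{equation}
is an isometry. The decoder tests whether its input lies in the initial space of the partial isometry $|0\rangle\langle0|_R+|1\rangle U^\dagger$. If so, it applies this operator, and otherwise it outputs $|0\rangle$. It then discards the returned modes.

The vacuum branch passes the test and becomes $|0\rangle|\Omega\rangle$. Next, $|\sigma\rangle=U\sqrt{X}|\Omega\rangle$ with $X=(\hat N+K)/(KG)$, so this branch passes and becomes $|1\rangle\sqrt X|\Omega\rangle$. In the state $|\Omega\rangle$, the observable $X$ has mean $1$ and variance $b/(KG)$. Because $|\sqrt X-1|\leq|X-1|$, we get $\|(\sqrt X-1)\Omega\|^2\leq1/K$. Finally, $|\lambda\rangle$ passes with probability
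\begin{equation}
\frac1K\sum_j\langle\Omega|a_j^\dagger(\hat N+K)^{-1}a_j|\Omega\rangle\leq\frac1K~.
\end{equation}
Up to $O(K^{-1/2})$, the state $|1\rangle$ is therefore mapped to $t'|1\rangle|\Omega\rangle+\sqrt{1-|t'|^2}\,|0\rangle|\mathrm{fail}\rangle$, where $|\mathrm{fail}\rangle$ is a unit vector orthogonal to the accepted branches. This is a dilation of the required channel.~$\blacksquare$

\begin{theorem}
\label{equiv}For each of the three readers and every $n>0$, the memory $(\T,b)$ has the same capacity as the noiseless memory $(\T/\sqrt{1+b},0)$.
\end{theorem}

\noindent\textbf{Proof.} A reader of the noiseless memory can amplify every returned mode, and so reproduce any protocol for the noisy one.

For the other direction, fix a code and a protocol for the noiseless memory, with visits $j=1,\ldots,J$. Replace visit $j$ by the following procedure. Test whether the signals contain at most $N_j$ photons. Split each signal mode evenly among $M$ modes, and test whether every resulting mode contains at most one photon. If either test fails, replace the signals by the vacuum. Apply Lemma~\ref{sim} to each mode, and undo the splitting. All uses of $\phi_t$ take place in a single visit, so the type of reader is unchanged.

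After the first test has succeeded, the second fails with probability at most $N_j^2/(2M)$. Equal loss on all modes commutes with the splitting. Hence, by taking $N_j$, then $M$, then $K$ large, we reproduce the original visit on its finitely many possible input states within any trace-norm error $\delta_j>0$.

The state before visit $j$ now differs from the original one by at most $\sum_{i<j}\delta_i$. Because of the cutoff, the energy of that visit increases by at most $N_j\sum_{i<j}\delta_i$. Choosing the $\delta_j$ in reverse order makes both the extra error and the extra energy arbitrarily small. One additional unused cell pays for the extra energy without changing the asymptotic rate.~$\blacksquare$

\section{Cells with a free phase: exact capacity\label{exact}}

Let $\kappa$ be a random variable with values in
\begin{equation}
\mathcal K=\{|t|^2/(1+b):t\in\T\}~,
\end{equation}
and let $N$ be a nonnegative integer random variable with finite mean. Given both, let $L$ have the binomial law
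\begin{equation}
P(l|N,\kappa)=\binom Nl(1-\kappa)^l\kappa^{N-l}~.
\end{equation}
To the joint law of $(\kappa,N)$ we associate
\begin{align}
F&=I(\kappa;L|N)+H(N|L,\kappa)\label{F1}\\
&=H(L|N)+H(N|\kappa)-H(L|\kappa)~.\label{F2}
\end{align}
This is a concave function of the joint law. Indeed, in Eq.~(\ref{F1}) the conditional entropies $H(L|N)$ and $H(N|L,\kappa)$ are concave, while $H(L|N,\kappa)$ is linear.

The key fact is that $F$ bounds the information gained in one visit, whatever Bob already knows.

\begin{lemma}
\label{step}Let $b=0$. Suppose that, for message $w$, Bob holds a finite-energy state $\rho_w$ of signals $A$ and a reference $R$, and sends $A$ to a cell storing $t(w)$. Let $B$ denote the returned modes. Then
\begin{equation}
I(W;BR)-I(W;AR)\leq F~,
\end{equation}
where $\kappa=|t(W)|^2$ and, given $W=w$, $N$ has the distribution of the total photon number of $A$ in $\rho_w$.
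\end{lemma}

\noindent\textbf{Proof.} Let $\omega_w$ be the output on $BR$, and $\bar\omega$ its average over $w$. Let $\Delta$ be the average over a common phase rotation of the signal modes. It removes the coherences between different total photon numbers. We have $I(W;BR)\leq\E D(\omega_w\|\Delta\bar\omega)$. The identity $D(\omega\|\Delta\bar\omega)=D(\omega\|\Delta\omega)+D(\Delta\omega\|\Delta\bar\omega)$~\cite{OP} then gives
\begin{equation}
I(W;BR)_\omega\leq\E D(\omega_w\|\Delta\omega_w)+I(W;BR)_{\Delta\omega}~.\label{split}
\end{equation}

Consider the first term. For a pure state, $D(\omega\|\Delta\omega)$ equals the entropy of the photon-number distribution. For a mixed state it is at most this entropy, by convexity of $D$ and concavity of $H$. Decompose $\omega_w$ according to the number $L$ of photons found in the environment. In each component, the returned photon number is distributed as $N-L$ given $L$ and $w$. Using convexity once more,
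\begin{equation}
\E D(\omega_w\|\Delta\omega_w)\leq H(N|L,W)\leq H(N|L,\kappa)~.\label{first}
\end{equation}

Now consider the second term. The cell commutes with $\Delta$. On the $N$-photon sector, with projector $\Pi_N$, it discards $l$ of the $N$ bosons with probability $P(l|N,\kappa)$, and the phase of $t$ has no effect. The partial trace over $l$ bosons does not depend on $t$. Hence $\Delta\omega_w$ is obtained by a fixed channel from
\begin{equation}
\sum_{N,l}P(l|N,\kappa)\,|N,l\rangle\langle N,l|\otimes\Pi_N\rho_w\Pi_N~.
\end{equation}
In this state the information about $W$ is $I(W;NAR)+I(W;L|NAR)$. By data processing, the first summand is at most the original $I(W;AR)$. The second equals $H(L|NAR)-H(L|N,\kappa)$, which is at most $I(\kappa;L|N)$. Together with Eqs.~(\ref{split}) and~(\ref{first}), this proves the lemma.~$\blacksquare$

We can now state the main result.

\begin{theorem}
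\label{main}Let $b\geq0$ and $n>0$.

(i) Suppose that $\T$ is invariant under all phase rotations. Then $\Cp$ is the least concave majorant of
\begin{equation}
F^*(n)=\sup\{F:\kappa,N\ \mathrm{independent},\ \E N\leq n\}~.\label{formula}
\end{equation}
Moreover, $\Cs(n)$ is at most the same supremum taken over all joint laws of $(\kappa,N)$.

(ii) If $\T$ is a circle centered at the origin, then
\begin{equation}
\Cp(n)=\Cs(n)=\sup_{\E N\leq n}H(N|L)~.
\end{equation}
If $\T$ consists of $k$ equally spaced points on such a circle, the same holds with $H(N\bmod k\,|L)$ in place of $H(N|L)$.
\end{theorem}

\noindent\textbf{Proof.} By Theorem~\ref{equiv} we may take $b=0$. Bob starts with no information, and his own operations cannot increase it. For a sequential reader, Lemma~\ref{step} therefore bounds the final information by $\sum_{i=1}^mF_i$, where $F_i$ refers to the law of $(\kappa_i,N_i)$ at cell $i$. Concavity of $F$ gives the bound on $\Cs$.

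A parallel reader is a sequential reader that keeps the signals for the other cells in its reference. The marginal state of the signals for cell $i$ is not affected by the other cells. Thus $N_i$ is independent of $W$, however entangled the transmitter is. It follows that $F_i\leq F^*(\E N_i)$, and Jensen's inequality gives the converse in (i).

For achievability, let $q$ be the law of $N$ and probe each cell with
\begin{equation}
|\psi\rangle=\sum_N\sqrt{q_N}\,|N\rangle_S|N\rangle_R~.\label{probe}
\end{equation}
If the cell stores $\sqrt\kappa\,e^{i\varphi}$, the output is the mixture over $l$ of the unnormalized vectors
\begin{equation}
\sum_{N\geq l}\sqrt{q_NP(l|N,\kappa)}\,e^{i(N-l)\varphi}|N-l\rangle_S|N\rangle_R~.\label{out}
\end{equation}
They are mutually orthogonal, so the mean output entropy is $H(L|\kappa)$. Averaging over a uniform $\varphi$ and over $\kappa$ gives a diagonal state with entropy $H(N,L)$. Therefore $\chi=H(N,L)-H(L|\kappa)$, which equals $F$ by Eq.~(\ref{F2}) and independence.

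A finite ensemble suffices. Truncating $N$ at a large value changes $F$ arbitrarily little, because entropy is uniformly continuous on nonnegative integer variables of bounded mean. Finitely many equally spaced phases then reproduce the uniform average. By Carath\'eodory's theorem, the law of $\kappa$ can be taken finitely supported without changing $F$. The HSW theorem and time sharing complete (i).

For a circle, $\kappa$ is constant. The two suprema in (i) then coincide and are concave in $n$, which gives (ii). For $k$ phases, let $\Delta$ average over the $k$ corresponding rotations. Now $\Delta\omega_w$ is obtained from $\rho_w$ by a fixed channel, so the last term of Eq.~(\ref{split}) is at most $I(W;AR)$. Eq.~(\ref{first}) holds with $N$ replaced by $N\bmod k$, and concavity gives the converse. For achievability, the average over the $k$ phases splits each vector~(\ref{out}) into orthogonal components labeled by $N\bmod k$. Hence $\chi=H(N\bmod k\,|L)$.~$\blacksquare$

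For these memories, the restriction to product transmitters made in Ref.~\cite{QRC} thus costs nothing in parallel readout, provided that time sharing is allowed. Without noise, a pure state of one signal mode and one reference mode per cell is enough.

\section{The best passive cell: quantum versus classical reading\label{best}}

Consider the disk $\T=\{t:|t|^2\leq\eta_0\}$, where $0<\eta_0\leq1$ accounts for the losses that cannot be avoided. Every other cell with maximal reflectivity $\eta_0$ is contained in this one, so its capacity answers the question of Ref.~\cite{GS}. Put $\eta=\eta_0/(1+b)$.

\begin{theorem}
\label{high}For the disk, as $n\rightarrow\infty$, both $\Cp(n)$ and $\Cs(n)$ equal
\begin{equation}
\begin{cases}
\ln n+\ln\ln\dfrac1{1-\eta}+o(1)~,&\eta<1~,\\[2mm]
\ln n+\ln\ln n+o(1)~,&\eta=1~.
\end{cases}
\end{equation}
If $\eta=1$, then for every $n>0$
\begin{equation}
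\Cp(n)\geq g(n)+\frac n{n+1}\ln\left[1+e^{-(n+1)g(n)/n}\right]~.\label{beat}
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} For Eq.~(\ref{beat}), let $N$ be geometric with mean $n$, so that Eq.~(\ref{probe}) is a two-mode squeezed vacuum. Let $\kappa=0$ with probability $\epsilon$, and $\kappa=1$ otherwise. Then $F=\frac n{n+1}h(\epsilon)+(1-\epsilon)g(n)$, and we maximize over $\epsilon$. The asymptotic formulas are proved in Appendix~\ref{APPhigh}.~$\blacksquare$

For $\eta=1$ the previous bounds were $g(n)\simeq\ln n+1$ and $2g(n)$~\cite{GS,DW}. Neither is the capacity. Since our transmitter uses one signal mode per cell, this conclusion also applies to the single-mode setting of Ref.~\cite{DW}. The upper bound $g(n)$ of Ref.~\cite{GS} is not contradicted, because it excludes reference systems.

Let us compare with a parallel transmitter that is a mixture of coherent states. We may reveal to Bob which coherent state was prepared. An interferometer then collects the signal of each cell into one displaced thermal mode. The maximum-entropy bound and the concavity of $g$ show that the rate is at most
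\begin{equation}
g(\eta_0n+b)-g(b)~.\label{classical}
\end{equation}
For $\eta=1$, nonclassical light therefore gains at least $\ln\ln n-1-o(1)$ nats per cell. The advantage of quantum reading, first found at low energy, is unbounded at high energy as well.

\section{Arbitrary cells: limit of weak signals\label{weak}}

We now drop the phase symmetry and allow the multipass reader. For an alphabet with at least two points, define the contrast
\begin{equation}
c=\min_{|z|^2<1+b}\ \max_{t\in\T}\ \frac{|t-z|^2}{1+b-|z|^2}~.\label{contrast}
\end{equation}
The minimum is attained, because the maximum diverges at the boundary.

\begin{theorem}
\label{low}For every such $\T$, every $b\geq0$ and every $n>0$ with $\nu=cn\leq1$,
\begin{equation}
\nu\ln\frac1\nu-14\nu\leq\Cm(n)\leq\nu\ln\frac1\nu+47\nu~.
\end{equation}
For $b=0$, the lower bound is achieved with coherent states, beam splitters and a final collective measurement. If the minimum in Eq.~(\ref{contrast}) is attained at $z=0$, the same bounds hold for $\Cp$ and $\Cs$.
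\end{theorem}

\noindent\textbf{Proof.} By Theorem~\ref{equiv}, and after rescaling $z$, we may take $b=0$. The upper bound is proved in Appendix~\ref{APPlow}. Let $z$ attain the minimum, put $\zeta=\sqrt{1-|z|^2}$, and define on $\T$
\begin{equation}
v=\frac{t-z}\zeta~,\qquad u=\frac{1-\bar zt}\zeta=\zeta-\bar zv~.\label{uv}
\end{equation}
Then $\max|v|^2=c$, and for any two amplitudes $t_1,t_2$
\begin{equation}
1-\bar t_1t_2=\bar u_1u_2-\bar v_1v_2~.\label{identity}
\end{equation}

Bob encloses the cell in a loop. In each of $J$ rounds, a beam splitter mixes the light returned by the cell with a fresh coherent pulse of amplitude $\beta/\sqrt J$. One output goes back to the cell and the other is stored. Starting from $a_0=0$, their amplitudes are
\begin{equation}
a_{j+1}=\bar zta_j+\frac{\zeta\beta}{\sqrt J}~,\qquad o_j=\zeta ta_j-\frac{z\beta}{\sqrt J}~.
\end{equation}
Since $|\bar zt|<1$, the quantities $\sqrt Ja_j$ and $\sqrt Jo_j$ converge geometrically in $j$ to $\beta/u$ and $\beta v/u$. As $J\rightarrow\infty$, the energy spent tends to $|\beta/u|^2$. The symmetric combination of the stored modes is a coherent state whose amplitude tends to $\alpha=\beta v/u$. If $z=0$, a single pulse does the same without a loop, and the reader is parallel.

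Next we choose the ensemble. Differentiation gives $\partial_{\bar z}|v|^2=-v\bar u/\zeta^2$. At the minimum, zero lies in the convex hull of these gradients over the points where $|v|^2=c$, since otherwise there would be a descent direction. So there are at most three such points $t_x$, and convex weights $\pi_x$, with $\sum_x\pi_xv_x\bar u_x=0$. Take $p_x\propto\pi_x|u_x|^2$, and choose $\beta$ so that the mean energy is $n$. Then
\begin{equation}
\sum_xp_x\alpha_x=0~,\qquad\sum_xp_x|\alpha_x|^2=\nu~.
\end{equation}
By Eqs.~(\ref{uv}) and~(\ref{identity}), the numbers $|u_x|$ are at least $\sqrt c$ and differ by at most $2\sqrt c$. Hence $|\alpha_x|^2\leq9\nu$.

Let $\rho$ be the average output state. Using $1-e^{-y}\geq y/(1+y)$,
\begin{equation}
1-\Tr\rho^2=\sum_{x,x'}p_xp_{x'}\left(1-e^{-|\alpha_x-\alpha_{x'}|^2}\right)\geq2\epsilon~,
\end{equation}
where $\epsilon=\nu/(1+36\nu)$. The largest eigenvalue of $\rho$ is thus at most $1-\epsilon$, and
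\begin{equation}
\chi=S(\rho)\geq h(\epsilon)\geq(\nu-36\nu^2)\ln\frac1\nu\geq\nu\ln\frac1\nu-14\nu~.
\end{equation}
The HSW theorem, applied with large $J$ and a slightly smaller $\beta$, gives the lower bound by continuity.~$\blacksquare$

The constants are not optimized, but they do not depend on the memory. The theorem therefore covers low contrast at any fixed energy, as well as low energy.

For a rotation-invariant alphabet, $z=0$ and $c=\max\mathcal K$. Thus neither adaptivity nor repeated visits improve on Theorem~\ref{main} at leading order for weak signals. In particular, the disk has $\Cp(n)\sim\eta n\ln(1/n)$ as $n\rightarrow0$. For $b>0$ the classical bound~(\ref{classical}) is at most $\eta_0n\ln(1+1/b)$. A logarithmic advantage of this kind was observed for particular transmitters in Refs.~\cite{Noise,SZZ}.

For two real amplitudes $\sqrt{\kappa_0},\sqrt{\kappa_1}$ and $b=0$, we may take $z$ real. Each ratio in Eq.~(\ref{contrast}) decreases as $z$ moves toward $t$, so the optimal $z$ is the midpoint and
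\begin{equation}
c=\frac{(\sqrt{\kappa_1}-\sqrt{\kappa_0})^2}{4-(\sqrt{\kappa_1}+\sqrt{\kappa_0})^2}~.
\end{equation}
The same value holds for any real alphabet with these two extremes.

\section{Conclusion\label{concl}}

We have computed the parallel reading capacity of optical memories with a free phase, for all energies, losses and symbol-independent noise levels. The optimization over multipartite transmitters reduces to a classical problem about the binomial law. For uniform phase encoding at fixed reflectivity, with continuous or discrete phases, the result is also the sequential capacity. For arbitrary alphabets, one contrast parameter governs the multipass capacity at weak signals.

Some questions remain open. We have no exact finite-energy formula without phase symmetry, and this includes the two-reflectivity memory of Ref.~\cite{QRC}. We have not decided whether a sequential reader can beat Eq.~(\ref{formula}) and its concave majorant when the reflectivity is modulated. Finally, the removal of thermal noise uses an unlimited number of modes, and the capacity at finite bandwidth may be smaller.

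\appendix

\section{Remaining proofs}

\subsection{The disk at high energy\label{APPhigh}}

Write $\gamma=1-\kappa\in[\gamma_0,1]$, where $\gamma_0=1-\eta$. By Theorem~\ref{main}, it suffices to bound $F$ from below for independent variables and from above for all joint laws.

\emph{Lower bound.} Put $\sigma=(\ln n)^{-1/2}$. Let $\xi$ be a standard normal variable conditioned on $|\xi|\leq\sigma^{-1/2}$, and let $N=\lfloor n(1-\sqrt\sigma+\sigma\xi)\rfloor$. Then $n(1-o(1))\leq N\leq n$ and $\mathrm{Var}N=(1+o(1))n^2\sigma^2$. The entropy of the integer part of a variable is at least its differential entropy, so
\begin{equation}
H(N)\geq\tfrac12\ln(2\pi e\,n^2\sigma^2)-o(1)~.
\end{equation}

Independently, let $\gamma$ have density $p(\gamma)=1/[\gamma\ln(1/\gamma_1)]$ on $[\gamma_1,1]$, where $\gamma_1=\max\{\gamma_0,(\ln n)^2/n\}$. Given $\gamma$, the variance of $L$ is at most $\gamma^2\mathrm{Var}N+\gamma n=(1+o(1))\gamma^2n^2\sigma^2$, uniformly in $\gamma$. An integer variable of variance $V$ has entropy at most $\frac12\ln[2\pi e(V+1/12)]$. Hence
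\begin{equation}
H(N)-H(L|\kappa)\geq-\E\ln\gamma-o(1)~.
\end{equation}
For fixed $N$, a uniform $\gamma\in[0,1]$ would make $L$ uniform on $\{0,\ldots,N\}$. Data processing for the relative entropy with respect to these uniform laws gives
\begin{equation}
H(L|N)\geq\E\ln(N+1)-\E\ln p(\gamma)~.
\end{equation}
Adding the last two inequalities yields $F\geq\ln n+\ln\ln(1/\gamma_1)-o(1)$, as required in both cases.

\emph{Upper bound.} By Eq.~(\ref{F1}), any conditional laws $Q$ and $Q'$ satisfy
\begin{equation}
F\leq\E\ln\frac{P(L|N,\kappa)}{Q(L|N)\,Q'(N|L,\kappa)}~.\label{dual}
\end{equation}
Call $T$ the expectation on the right, conditioned on $(N,\kappa)$. For $\gamma>0$ we have $\sum_NP(l|N,\kappa)=1/\gamma$, so $Q'=\gamma P$ is admissible. We will also use $\E[\ln(L+1)|N,\kappa]\leq\ln(N\gamma+1)$.

Suppose first that $\gamma_0>0$, and fix $0<\delta<\gamma_0$. Take $Q'=\gamma P$. Give $l$ the weight $1/(l+1)$ if $l\geq(\gamma_0-\delta)N$, and the weight $\delta/(N+1)$ otherwise. Define $Q$ by dividing these weights by their sum $Z_N$. Hoeffding's inequality gives
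\begin{equation}
T\leq\ln Z_N+\ln\left(N+\frac1{\gamma_0}\right)+e^{-2\delta^2N}\ln\frac{N+1}\delta~.
\end{equation}
The limit of $Z_N$ is strictly less than $Z=\delta-\ln(\gamma_0-\delta)$. Therefore $T\leq\ln[Z(N+A)]$ for all $N$, with a constant $A$ depending only on $\delta$ and $\gamma_0$. Jensen's inequality gives $F\leq\ln Z+\ln(n+A)$. We let $n\rightarrow\infty$ and then $\delta\rightarrow0$.

Suppose now that $\gamma_0=0$. Fix $0<\delta<1$, put $A=e/\delta^4$, and define $Q$ from the weights $1/(l+1)+A/(l+1)^2$. Their sum obeys $Z_N\leq1+2A+\ln(N+1)$. If $\gamma\geq1/(\delta n)$, take $Q'=\gamma P$. Then
\begin{equation}
T-\ln Z_N\leq\ln(N+\delta n)\leq\ln n+\frac Nn+\delta-1~.
\end{equation}
Otherwise let $Q'$ be geometric with mean $n$, and use $P\leq1$. Then
\begin{align}
T-\ln Z_N&\leq\ln\frac{n+1}A+\frac Nn+2\ln\left(1+\frac N{\delta n}\right)\nonumber\\
&\leq\ln(n+1)+(1+2\delta)\frac Nn-1~,
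\end{align}
because $1+N/(\delta n)\leq\delta^{-2}e^{\delta N/n}$. Averaging gives
\begin{equation}
F\leq\ln(n+1)+\ln[1+2A+\ln(n+1)]+3\delta~.
\end{equation}
Again we let $n\rightarrow\infty$ and then $\delta\rightarrow0$.~$\blacksquare$

\subsection{Converse for multipass readers\label{APPlow}}

Let $b=0$. We construct a quantity that bounds Bob's information and grows by at most $c\ln(1/\nu)+46c$ per incident photon.

\emph{Auxiliary functions.} With $u,v$ as in Eq.~(\ref{uv}), define on $\T$
\begin{equation}
r=\sqrt{1-|t|^2}\,\frac u{|u|}~,\qquad d=u-r~,\qquad f=u+r~.
\end{equation}
Write $\|\cdot\|$ for the maximum modulus on $\T$. Eq.~(\ref{identity}) gives $\bar df=|v|^2$, so $|d|\leq|v|\leq|f|$. Also $|f|=2|u|-|d|$ lies between $2\zeta-3\sqrt c$ and $2\zeta+2\sqrt c$. Evaluating at a point where $|d|$ is largest, we find $\|d\|\|f\|\leq c+5\sqrt c\,\|d\|$.

Put $\theta=\|d\|\|f\|/c$ and $a=c/\|f\|^2\leq1$. Then $1\leq\theta\leq6$ and $\theta-1\leq5\theta\sqrt a\leq30\sqrt a$. Consequently
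\begin{equation}
(\theta-1)\ln(1/a)\leq60/e<23~.\label{theta}
\end{equation}
Every point of the unit disk is the average of two points of the unit circle. We can therefore choose functions $\psi_1,\ldots,\psi_4$ of modulus one with $v=\|v\|(\psi_1+\psi_2)/2$ and $f=\|f\|(\psi_3+\psi_4)/2$.

\emph{Comparison states.} Introduce a register with basis $\{|w\rangle\}$ labeled by the messages. When cell $i$ is under discussion, a function on $\T$ also denotes the diagonal matrix of its values at $t_i(w)$. Let $\mathcal D_i$ be the average of the conjugation by $\prod_{k=1}^4\psi_k^{\xi_k}$, where the $\xi_k$ are independent integers with $\Pr(\xi_k=j)=\frac45\,9^{-|j|}$. Since $(4/5)^4>1/e$, every $X\geq0$ satisfies
\begin{gather}
\mathcal D_i(X)\geq X/e~,\label{D1}\\
\tfrac19\mathcal D_i(X)\leq\psi_k\mathcal D_i(X)\psi_k^\dagger\leq9\mathcal D_i(X)~.\label{D2}
\end{gather}
For $0\leq x\leq1$, let $\mathcal D_i^x=(1-x)\,\mathrm{id}+x\mathcal D_i$. These maps commute and preserve diagonal entries. By Eq.~(\ref{D1}) and convexity of the exponential, $\mathcal D_i^x(X)\geq e^{-x}X$.

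Let $|\mu\rangle$ be the uniform superposition of the messages. Let $\tau$ be the equal mixture of $|\mu\rangle\langle\mu|$ and the maximally mixed state. Put $y=\max\{\nu,a\}$. For each set $\Lambda$ of cells, define
\begin{equation}
\tau_\Lambda=\prod_{i\in\Lambda}\mathcal D_i^y\prod_{i\notin\Lambda}\mathcal D_i^\nu\,(\tau)~,\qquad\Gamma_\Lambda=-\ln\tau_\Lambda~.
\end{equation}
Each $\tau_\Lambda$ is a positive definite state with uniform diagonal.

\emph{The potential.} Dilate Bob's operations to isometries. Dilate each visit by $a_k^\dagger\mapsto ta_k^\dagger+re_k^\dagger$, with fresh loss modes $e_k$. The phase of $r$ does not affect the channel. Run the protocol coherently, with the message register initially in $|\mu\rangle$.

At any stage, let $\Pi_\Lambda$ project the loss modes on the event that $\Lambda$ is exactly the set of cells that have absorbed a photon so far. Define
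\begin{equation}
\Xi=\sum_\Lambda\langle\Gamma_\Lambda\otimes\Pi_\Lambda\rangle~.
\end{equation}
Bob's operations leave $\Xi$ unchanged. Initially $\Lambda$ is empty and $\tau_\emptyset\geq e^{-m\nu}\tau$, so operator monotonicity of the logarithm gives $\Xi\leq m\nu+\ln2$.

At the end, measure $\Lambda$, and give Bob the outcome together with all the dilating systems. This can only increase his information. Let $\rho_\Lambda$ be the conditional state of the message register, whose diagonal is the posterior law of $W$. Bob's states given $\Lambda$ and $w$ are pure, so their Holevo information given $\Lambda$ is $S(\rho_\Lambda)$. Moreover,
\begin{equation}
\Tr\rho_\Lambda\Gamma_\Lambda=S(\rho_\Lambda)+D(\rho_\Lambda\|\tau_\Lambda)~.
\end{equation}
By data processing onto the diagonals, the average of the last term is at least $I(W;\Lambda)$. Hence the final value of $\Xi$ bounds Bob's information.

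\emph{One visit.} Consider a visit to cell $i$, in the sector $\Pi_\Lambda$ of the earlier loss modes. Put $\Gamma=\Gamma_{\Lambda\cup\{i\}}$ and $Y=\Gamma_\Lambda-\Gamma$. The observable $\Gamma+Y$ is replaced by $\Gamma+Y\otimes P_0$, where $P_0$ projects the new loss modes on the vacuum. Define
\begin{equation}
\mathcal M_0(X)=t^\dagger Xt~,\qquad\mathcal M(X)=t^\dagger Xt+r^\dagger Xr~.
\end{equation}
On inputs with $N$ photons, the change of $\Xi$ is the expectation of
\begin{equation}
[\mathcal M_0^N(Y)-Y]+[\mathcal M^N(\Gamma)-\Gamma]~,\label{drift}
\end{equation}
and there are no cross terms between different $N$. We claim that
\begin{align}
\mathcal M_0(Y)-Y&\leq c\ln(y/\nu)+c~,\label{c1}\\
\mathcal M(\Gamma)-\Gamma&\leq c\ln(1/y)+45c~.\label{c2}
\end{align}
Both maps are positive and subunital. Telescoping therefore bounds Eq.~(\ref{drift}) by $Nc[\ln(1/\nu)+46]$. Summing over the visits gives
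\begin{equation}
\Xi\leq\ln2+m\nu[\ln(1/\nu)+47]~,
\end{equation}
which is the upper bound of Theorem~\ref{low}.

\emph{Proof of the claim.} Let $\tau(x)$ be $\tau_\Lambda$ with the map at cell $i$ replaced by $\mathcal D_i^x$, and let $\Gamma(x)=-\ln\tau(x)$. Thus $\Gamma=\Gamma(y)$. For $0<x\leq x'\leq1$, we have $\tau(x)=\frac x{x'}\tau(x')+(1-\frac x{x'})\tau(0)$ and $\tau(0)\leq e^{x'}\tau(x')$. Hence
\begin{equation}
-x'\leq\Gamma(x)-\Gamma(x')\leq\ln(x'/x)~.\label{range}
\end{equation}

If $i\in\Lambda$ or $y=\nu$, then $Y=0$ and Eq.~(\ref{c1}) is trivial. Otherwise $y=a$ and $Y=\Gamma(\nu)-\Gamma(a)$. By Eqs.~(\ref{identity}) and~(\ref{range}),
\begin{equation}
\mathcal M_0(Y)-Y=v^\dagger Yv-u^\dagger Yu\leq c\ln\frac a\nu+a\|u\|^2~.
\end{equation}
Since $a\|u\|^2\leq a\|f\|^2=c$, this proves Eq.~(\ref{c1}).

For Hermitian $X$, Eq.~(\ref{identity}) also gives
\begin{equation}
\mathcal G(X):=\mathcal M(X)-X=v^\dagger Xv-\mathrm{Re}(d^\dagger Xf)~,
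\end{equation}
where $\mathrm{Re}$ denotes the Hermitian part. Write $\Gamma=\Gamma(1)+\ln(1/y)-X$. By Eq.~(\ref{range}), $0\leq X\leq\ln(1/y)+1$. Using $y\geq a$ and Eq.~(\ref{theta}),
\begin{equation}
-\mathcal G(X)\leq\theta c\,[\ln(1/y)+1]\leq c\ln(1/y)+29c~.
\end{equation}
Finally, Eq.~(\ref{D2}) shows that each commutator $[\Gamma(1),\psi_k]$ has operator norm at most $\ln9$. Because $v^\dagger v=d^\dagger f$,
\begin{align}
\mathcal G(\Gamma(1))&=\mathrm{Re}\left(v^\dagger[\Gamma(1),v]-d^\dagger[\Gamma(1),f]\right)\nonumber\\
&\leq(1+\theta)\,c\ln9\leq16c~.
\end{align}
As $\mathcal G$ vanishes on multiples of the identity, the last two bounds add up to Eq.~(\ref{c2}).~$\blacksquare$

\end{document}
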